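\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\<{\leqslant}
\def\>{\geqslant}
\def\x{\times}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\sX{\mathsf{X}}
\def\sY{\mathsf{Y}}
\def\sZ{\mathsf{Z}}
\def\sV{\mathsf{V}}
\def\eps{\varepsilon}
\def\phi{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\sn{{|\!|\!|}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE\bf Existence, uniqueness and saturation of anisotropy-based
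optimal estimators for stable linear discrete time invariant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the $a$-anisotropic optimal filtering problem at every mean
anisotropy level $a\>0$. The system is assumed to be finite-dimensional and
stable, with an observation channel of full row rank on the unit circle and a
nonzero optimal $H_\infty$ level. Vladimirov showed that a solution of two
coupled Riccati equations and a determinant equation, if there is one, gives
an optimal estimator. We prove that a saddle point always exists, and that the
optimal estimator is unique and has at most the order of the system. The
coupled equations, however, are solvable at a level $a>0$ if and only if $a$
is below a threshold $a_*$. Their solution is then unique and is found from
one Riccati equation, one Lyapunov equation and a monotone scalar equation.
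For $a\>a_*$, the optimal estimator is exactly the $H_\infty$-optimal one.
The threshold is finite if and only if every $H_\infty$-optimal error operator
is a multiple of an inner system, which is always the case for scalar
disturbances. Otherwise, the gap between the optimal cost and the $H_\infty$
level is asymptotic to a constant times $\re^{-2a/(m-\nu)}$, where $m$ is the
dimension of the disturbance and $\nu\in[0,m)$ is a rational number which need
not be an integer.
\end{abstract}

\section{Introduction}

We study the causal estimation of one output of a linear discrete time
invariant (LDTI) system from another output, when the spectral density of the
stationary Gaussian disturbance is not known. The prior information is an
upper bound $a$ on the \emph{mean anisotropy} of the disturbance, which
measures its deviation from white noise with a scalar covariance matrix. The
cost of an estimator is the \emph{$a$-anisotropic norm} of its error operator,
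that is, the largest root-mean-square gain from such disturbances to the
estimation error.

This problem was posed by Vladimirov \cite{V}. The main theorem of \cite{V} is
a sufficient condition: if two coupled discrete time algebraic Riccati
equations (DAREs) and a determinant equation have a solution, then a certain
estimator with the structure of the Kalman filter is optimal. The existence of
a saddle point is assumed there. The solvability of the equations and the
uniqueness of their solution are not established, and the convergence of a
numerical method is deferred. Later work on the problem includes the design of
suboptimal and $\gamma$-optimal filters by convex optimization
\cite{Timin,TTKK} (see \cite{TKT} for controllers), and asymptotic formulas
for the estimator at small $a$ \cite{BK}. To our knowledge, it has remained
open for which $a$ the equations of \cite{V} can be solved, and what the
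optimal estimator is when they cannot.

The present paper answers both questions. We assume that the system is stable,
that the signal cannot be recovered without error, and that the observation
channel has full row rank on the unit circle. The last condition is necessary
for the equations of \cite{V} to have a solution. Theorem~\ref{main} shows
that, for every $a\>0$, there is a saddle point and a unique optimal
estimator, whose order does not exceed that of the system. There is a
threshold $a_*\in[0,+\infty]$ such that the coupled equations are solvable at
a level $a>0$ exactly when $a<a_*$. In this range they have one solution and
can be decoupled. For $a\>a_*$ the problem \emph{saturates}: the optimal
estimator no longer depends on $a$ and is $H_\infty$-optimal.
Theorem~\ref{dichotomy} gives necessary and sufficient conditions for
$a_*<+\infty$, a formula for $a_*$, and, if $a_*=+\infty$, the exact
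asymptotics of the optimal cost for large $a$. Saturation occurs for every
such system with a scalar disturbance, and $a_*$ can be arbitrarily small.
The conclusions about the optimal cost and error operator extend to
observation channels which violate the rank condition
(Corollary~\ref{general}).

The mean anisotropy and the anisotropic norm go back to \cite{VKS95}; see
\cite{DVKS} for their properties and \cite{VKS99} for the large $a$
asymptotics of the norm of a fixed system. Several of our tools are also
known. The single DARE below is that of the central (minimum entropy, or
risk-sensitive) $H_\infty$ filter \cite{HSK,MG}, and the passage from relative
entropy constraints to risk-sensitive filters appears in \cite{BJP,LN}.
Operator formulas for the optimal $H_\infty$ level and for the entropy of the
central solution belong to commutant lifting theory \cite{FFGK}, and the
all-pass property of scalar $H_\infty$-optimal errors is classical \cite{AAK}.
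We derive the versions that we need. Our contribution is to determine the
range of anisotropy levels covered by the central filters, to show that these
filters account for all solutions of the equations of \cite{V}, and to solve
the problem outside that range. For comparison, the minimax filter under
Wasserstein uncertainty on the infinite horizon is in general not
finite-dimensional \cite{KHMH}.

Section~\ref{prelim} recalls the anisotropic norm, and Section~\ref{problem}
states the problem and the equations of \cite{V}. Section~\ref{invisible}
solves a single DARE in terms of the disturbances which produce no
observation. Section~\ref{saddles} builds saddle points from this solution,
and Section~\ref{decoupling} relates it to the coupled equations.
Section~\ref{critical} treats the end point of the resulting family.
Section~\ref{final} collects these results in the main theorems and gives two
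examples.

\section{Mean anisotropy and a bound for the $a$-anisotropic norm}
\label{prelim}

As in \cite{V}, a causal system is identified with its transfer function, a
power series in $z$ with real matrix coefficients. Thus
$$
    \left[\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right](z)
    =D+zC(I-zA)^{-1}B,
$$
and $H_2$, $H_\infty$ are the Hardy spaces in the unit disc. The \emph{order}
of a system is its McMillan degree. A square matrix is \emph{stable} if its
spectral radius satisfies $\rho(\cdot)<1$. We write
$\la f\ra:=\frac{1}{2\pi}\int_{-\pi}^{\pi}f(\re^{i\omega})\rd\omega$.

The mean anisotropy of an $\R^m$-valued stationary Gaussian sequence with zero
mean and spectral density $\Sigma$ is
\begin{equation}\label{aniso}
    \overline{A}(\Sigma):=\frac m2\ln\frac{\la\Tr\Sigma\ra}{m}
    -\frac12\la\ln\det\Sigma\ra\in[0,+\infty].
\end{equation}
If it is finite, then $\Sigma=GG^*$ for a shaping filter $G\in H_2^{m\x m}$;
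see \cite{Roz}. The $a$-anisotropic norm of $\Delta\in H_\infty^{r\x m}$ can
therefore be written as
$$
    \sn\Delta\sn_a^2=\sup_{\overline{A}(\Sigma)\<a}
    \frac{\la\Tr(\Delta\Sigma\Delta^*)\ra}{\la\Tr\Sigma\ra}.
$$
It is nondecreasing in $a$, equals $\|\Delta\|_2/\sqrt m$ at $a=0$, and is at
most $\|\Delta\|_\infty$. The level $a$ is always finite in what follows. The
next lemma is known (compare \cite{DVKS,TKT}), and we include its short proof.

\begin{lemma}\label{bound}
If $q>0$ and $q\|\Delta\|_\infty^2<1$, then
\begin{equation}\label{AMGM}
    \sn\Delta\sn_a^2\<\frac1q\Big(1-\re^{-2a/m}
    \exp\big(\tfrac1m\la\ln\det(I-q\Delta^*\Delta)\ra\big)\Big).
\end{equation}
If $\sn\Delta\sn_a=\|\Delta\|_\infty$ for some $a$, then
$\Delta^*\Delta=\|\Delta\|_\infty^2I_m$ almost everywhere on the circle.
\end{lemma}

\begin{proof}
Let $\la\Tr\Sigma\ra=m$ and $\overline{A}(\Sigma)\<a$, so that
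$\la\ln\det\Sigma\ra\>-2a$. The inequality of arithmetic and geometric means
gives
$$
    1-\tfrac qm\la\Tr(\Delta\Sigma\Delta^*)\ra
    =\tfrac1m\la\Tr((I-q\Delta^*\Delta)\Sigma)\ra
    \>\exp\big(\tfrac1m\la\ln\det(I-q\Delta^*\Delta)+\ln\det\Sigma\ra\big),
$$
which proves (\ref{AMGM}). With $s:=\|\Delta\|_\infty^2$ and $1/q=s+\delta$,
the right-hand side of (\ref{AMGM}) is
$$
    s+\delta\Big(1-\re^{-2a/m}\exp\big(\tfrac1m
    \la\ln\det(I+\delta^{-1}(sI-\Delta^*\Delta))\ra\big)\Big).
$$
This is less than $s$ for small $\delta>0$ unless $\Delta^*\Delta=sI$ almost
everywhere.
\end{proof}

\section{Filtering problem and coupled Riccati equations}
\label{problem}

The state $x_k\in\R^n$, disturbance $w_k\in\R^m$, observation $y_k\in\R^p$ and
unknown signal $z_k\in\R^r$ are related by
\begin{equation}\label{sys}
    x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dw_k,\qquad z_k=\Phi x_k+\Psi w_k,
\end{equation}
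where $A$ is stable. We put $\cA:=[A\ \ B]$, $\cC:=[C\ \ D]$,
$\cZ:=[\Phi\ \ \Psi]$, and denote by $F_1$ and $F_2$ the systems which map $w$
to $y$ and $z$. The set $\E$ of admissible estimators consists of the
$(r\x p)$-matrix transfer functions $E$, analytic in the open unit disc, whose
error operator $\Delta(E):=F_2-EF_1$ belongs to $H_\infty^{r\x m}$. The problem
is to find
\begin{equation}\label{opt}
    J(a):=\inf_{E\in\E}\sn\Delta(E)\sn_a
\end{equation}
and the estimators which attain it. We call the system \emph{regular} if
\begin{equation}\label{reg}
    \mathrm{rank}\,F_1(z)=p\qquad\mbox{whenever }|z|=1.
\end{equation}
Regularity is assumed everywhere except in Lemma~\ref{necessary} and
Corollary~\ref{general}. It implies that $F_1$ has a bounded right inverse near
the circle, so that $\E=H_\infty^{r\x p}$. No rank condition is imposed on
$D$.

We will use the following form of the saddle-point condition
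\cite[Lemma~1]{V}, which also yields uniqueness.

\begin{lemma}\label{saddle}
Suppose $E_*\in\E$, its error operator $\Delta_*$ and a spectral density
$\Sigma$ with $\overline{A}(\Sigma)\<a$ satisfy
$\sn\Delta_*\sn_a^2=\la\Tr(\Delta_*\Sigma\Delta_*^*)\ra/\la\Tr\Sigma\ra$ and
\begin{equation}\label{orth}
    \la\Tr(EF_1\Sigma\Delta_*^*)\ra=0\qquad\mbox{for all }E\in\E.
\end{equation}
Then $(E_*,\Sigma)$ is a saddle point, and $E_*$ is the only solution of
(\ref{opt}).
\end{lemma}

\begin{proof}
By (\ref{orth}), every $E\in\E$ satisfies
\begin{equation}\label{pyth}
    \la\Tr(\Delta(E)\Sigma\Delta(E)^*)\ra
    =\la\Tr(\Delta_*\Sigma\Delta_*^*)\ra
    +\la\Tr((E-E_*)F_1\Sigma F_1^*(E-E_*)^*)\ra.
\end{equation}
The last term is positive for $E\ne E_*$, since $F_1\Sigma F_1^*\succ0$ almost
everywhere. The left-hand side is at most
$\sn\Delta(E)\sn_a^2\la\Tr\Sigma\ra$.
\end{proof}

For gain matrices $K\in\R^{n\x p}$ and $M\in\R^{r\x p}$, let
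$[A_K\ \ B_K]:=\cA-K\cC$ and $[\Phi_M\ \ \Psi_M]:=\cZ-M\cC$. If $A_K$ is
stable, then the estimator of Kalman type, its error operator and the system
which maps $w$ to its innovation are
$$
    E_{K,M}=\left[\begin{array}{c|c}A_K&K\\ \hline\Phi_M&M\end{array}\right],
    \qquad
    \Delta_{K,M}=\left[\begin{array}{c|c}A_K&B_K\\ \hline\Phi_M&\Psi_M
    \end{array}\right],
    \qquad
    F_K=\left[\begin{array}{c|c}A_K&B_K\\ \hline C&D\end{array}\right].
$$
Moreover,
\begin{equation}\label{F1FK}
    F_1=(I+zC(I-zA)^{-1}K)F_K,
\end{equation}
where the first factor is invertible in $H_\infty^{p\x p}$. The \emph{coupled
equations} of \cite[Theorem~1]{V}, with a parameter $q\>0$, are
\begin{align}
\label{eqQ}
    Q&=A_K^{\rT}QA_K+q\Phi_M^{\rT}\Phi_M+L^{\rT}S^{-1}L,\\
\label{eqSL}
    S&=(I-B_K^{\rT}QB_K-q\Psi_M^{\rT}\Psi_M)^{-1},\qquad
    L=S(B_K^{\rT}QA_K+q\Psi_M^{\rT}\Phi_M),\\
\label{eqP}
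    P&=\cA\Xi\cA^{\rT}-KTK^{\rT},\qquad
    \Xi:=\begin{bmatrix}P&PL^{\rT}\\ LP&LPL^{\rT}+S\end{bmatrix},\\
\label{eqKM}
    T&=\cC\Xi\cC^{\rT},\qquad K=\cA\Xi\cC^{\rT}T^{-1},\qquad
    M=\cZ\Xi\cC^{\rT}T^{-1}.
\end{align}
A \emph{solution} is required to satisfy $P,Q\succeq0$, $S,T\succ0$ and
$q\|\Delta_{K,M}\|_\infty^2<1$, with both $A_K$ and $A_L:=A_K+B_KL$ stable. (In
\cite{V}, the condition $T\succ0$ follows from the assumption that $D$ has
full row rank.) The \emph{level} of a solution is
\begin{equation}\label{level}
    a=-\frac12\ln\det\frac{mS}{\Tr(LPL^{\rT}+S)}.
\end{equation}
The theorem of \cite{V} says that $E_{K,M}$ is optimal at this level. Under
(\ref{eqKM}), the equation (\ref{eqP}) is equivalent to
\begin{equation}\label{lyapP}
    P=A_LPA_L^{\rT}+B_KSB_K^{\rT}.
\end{equation}
As noted in \cite[Sections~5 and 6]{V}, the shaping filter
\begin{equation}\label{G}
    G=\left[\begin{array}{c|c}A_L&B_K\sqrt S\\ \hline L&\sqrt S
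    \end{array}\right]
\end{equation}
is invertible in $H_\infty^{m\x m}$ and satisfies
$GG^*=(I-q\Delta_{K,M}^*\Delta_{K,M})^{-1}$, and the level (\ref{level}) equals
$\overline{A}(GG^*)$.

\begin{lemma}\label{necessary}
If the coupled equations have a solution for some $q\>0$, then the system is
regular.
\end{lemma}

\begin{proof}
The system $F_KG$ has the realization $(A_L,B_K\sqrt S,C+DL,D\sqrt S)$, whose
controllability gramian is $P$ by (\ref{lyapP}). From (\ref{eqKM}),
$$
    A_LP(C+DL)^{\rT}+B_KSD^{\rT}=(\cA-K\cC)\Xi\cC^{\rT}=0.
$$
Hence $F_KGG^*F_K^*=T\succ0$ on the circle, and (\ref{F1FK}) gives
(\ref{reg}).
\end{proof}

\section{Invisible disturbances and a single Riccati equation}
\label{invisible}

Let $\Z_-:=\{\ldots,-1,0\}$. A deterministic input $w\in\ell_2(\Z_-,\R^m)$
determines the states $x_k=\sum_{j<k}A^{k-1-j}Bw_j$ for $k\<1$ and the outputs
$y_k$, $z_k$ for $k\<0$. The map $w\mapsto(y_k)_{k\<0}$ is onto
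$\ell_2(\Z_-,\R^p)$, because its adjoint is multiplication by $F_1^*$ and is
bounded below by (\ref{reg}). Its kernel $\cN$ is the space of \emph{invisible}
disturbances. Define
$$
    \Gamma:\cN\to\ell_2(\Z_-,\R^r),\qquad \Gamma w:=(z_k)_{k\<0},\qquad
    \gamma:=\|\Gamma\|,\qquad q_*:=\gamma^{-2}.
$$
If $w\in\cN$ is extended by zero to $\Z$, then $\Delta(E)w$ agrees with
$\Gamma w$ on $\Z_-$ for every $E\in\E$, by causality. Therefore,
\begin{equation}\label{lower}
    \|\Delta(E)\|_\infty\>\gamma,\qquad E\in\E.
\end{equation}
Lemma~\ref{path} below shows that $\gamma$ is the optimal $H_\infty$ level. We
assume that $\gamma>0$, since otherwise the Kalman filter has zero error.

Consider the following DARE for a single matrix $\Pi\in\R^{n\x n}$:
\begin{align}
\label{ric}
    \Pi&=A_K\Pi A_K^{\rT}+B_KB_K^{\rT}+qHRH^{\rT},\\
\label{gains}
    T&:=\cC\Omega\cC^{\rT},\quad K:=\cA\Omega\cC^{\rT}T^{-1},\quad
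    M:=\cZ\Omega\cC^{\rT}T^{-1},\quad \Omega:=\diag(\Pi,I_m),\\
\label{HNR}
    H&:=A_K\Pi\Phi_M^{\rT}+B_K\Psi_M^{\rT},\quad
    N:=\Phi_M\Pi\Phi_M^{\rT}+\Psi_M\Psi_M^{\rT},\quad R:=(I_r-qN)^{-1}.
\end{align}
A solution is \emph{admissible} if $\Pi\succeq0$, $T\succ0$, $qN\prec I$, and
the matrices $A_K$ and $A_\Pi:=A_K+qHR\Phi_M$ are stable. For $q=0$ this is
the Kalman filter DARE. For $q>0$, block elimination shows that it is the
filtering DARE with the stacked output matrix
$\left[\begin{smallmatrix}\cC\\ \cZ\end{smallmatrix}\right]$ and the extra
weight $\diag(0,-I_r/q)$, whose closed-loop matrix is $A_\Pi$. A DARE has at
most one symmetric stabilizing solution \cite{LR}, so an admissible solution
is unique.

\begin{lemma}\label{single}
Let $X:\cN\to\R^n$ be the map $w\mapsto x_1$. For every $q\in[0,q_*)$, the
matrix
\begin{equation}\label{Pi}
    \Pi=X(I-q\Gamma^*\Gamma)^{-1}X^*
\end{equation}
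is the admissible solution of (\ref{ric})--(\ref{HNR}). Furthermore,
\begin{equation}\label{resolvent}
    R=\big((I-q\Gamma\Gamma^*)^{-1}\big)_{00},
\end{equation}
where $(\cdot)_{00}$ is the diagonal $(r\x r)$-block for time $0$.
\end{lemma}

\begin{proof}
The form $[w]_q:=\|w\|^2-q\|\Gamma w\|^2$ is the square of an equivalent
Hilbert norm on $\cN$. Let $w^-:=(w_{k-1})_{k\<0}$. Then $w\in\cN$ if and only
if $w^-\in\cN$ and $y_0=0$. In this case, $x_0=Xw^-$ and
\begin{equation}\label{shift}
    [w]_q=[w^-]_q+|w_0|^2-q|z_0|^2.
\end{equation}
We use three Hilbert spaces. The first is $\cN_0:=\{w:\ w^-\in\cN\}$ with the
squared norm $[w^-]_q+|w_0|^2$. The second, $\cN_1$, is its subspace $y_0=0$.
The third, $\cN_2$, is the same set $\cN$ with the squared norm $[w]_q$. The
\emph{gramian} of a bounded linear map $f$ from such a space to a Euclidean
space is $ff^*$.

Define $\Pi$ by (\ref{Pi}), so that it is the gramian of $x_1$ on $\cN_2$. Then
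the gramian of $(x_0,w_0)$ on $\cN_0$ is $\Omega$. The map $y_0:\cN_0\to\R^p$
is onto, whence $T\succ0$. By (\ref{gains}), the maps
$$
    x_1-Ky_0=A_Kx_0+B_Kw_0,\qquad z_0-My_0=\Phi_Mx_0+\Psi_Mw_0
$$
are orthogonal to $y_0$ on $\cN_0$, that is,
\begin{equation}\label{cross}
    A_K\Pi C^{\rT}+B_KD^{\rT}=0,\qquad \Phi_M\Pi C^{\rT}+\Psi_MD^{\rT}=0.
\end{equation}
Their adjoints thus take values in $\cN_1$ and coincide with the adjoints
$x_1^*$, $z_0^*$ of $x_1$, $z_0$ on $\cN_1$. Consequently,
$x_1x_1^*=A_K\Pi A_K^{\rT}+B_KB_K^{\rT}$, $x_1z_0^*=H$ and $z_0z_0^*=N$.

By (\ref{shift}), the inner product of $\cN_2$ is given by the operator
$I-qz_0^*z_0$ on $\cN_1$. This operator is positive definite. Hence
$qN\prec I$, and its inverse is $I+qz_0^*Rz_0$. Computing the gramian of $x_1$
on $\cN_2$ with this inverse gives (\ref{ric}). Similarly, the gramian of
$\sqrt q\,z_0$ on $\cN_2$ is $q(N+qNRN)=R-I$. It also equals
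$(q\Gamma(I-q\Gamma^*\Gamma)^{-1}\Gamma^*)_{00}$, which proves
(\ref{resolvent}).

It remains to prove stability. For $\eta\in\R^n$, let $u(\eta)$ represent the
functional $\eta^{\rT}x_1$ in $\cN_2$. Then
$u(\eta)=x_1^*\eta+qz_0^*RH^{\rT}\eta$. In $\cN_0$, this vector represents the
functional
$$
    \eta^{\rT}A_\Pi x_0+\eta^{\rT}(B_K+qHR\Psi_M)w_0,
$$
so that $u(\eta)^-=u(A_\Pi^{\rT}\eta)$. Extend these relations linearly to
complex vectors, and suppose that $\eta\ne0$ is an eigenvector of $A_K^{\rT}$
or of $A_\Pi^{\rT}$ with an eigenvalue $\lambda$, $|\lambda|\>1$. In the first
case, (\ref{ric}) gives $qH^{\rT}\eta=0$. Thus $A_\Pi^{\rT}\eta=\lambda\eta$ in
both cases. The iterated shifts of a square summable sequence tend to zero, so
$u(\eta)=0$, and hence $\Pi\eta=0$. Now (\ref{ric}) gives $B_K^{\rT}\eta=0$ and
$qH^{\rT}\eta=0$, whence $A_K^{\rT}\eta=\lambda\eta$. It follows that
\begin{equation}\label{eig}
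    \eta^{\rT}x_1=\lambda\eta^{\rT}x_0+\eta^{\rT}Ky_0
    \qquad\mbox{for all }w\in\ell_2(\Z_-,\R^m).
\end{equation}
The functional $\eta^{\rT}x_1$ vanishes on $\cN$, and $w\mapsto y$ is onto.
Therefore, $\eta^{\rT}x_1=\sum_{k\>0}c_k^{\rT}y_{-k}$ for a unique square
summable sequence $(c_k)$. By (\ref{eig}), $c_k=\lambda^kK^{\rT}\eta$. Hence
$K^{\rT}\eta=0$ and $A^{\rT}\eta=\lambda\eta$, which contradicts $\rho(A)<1$.
\end{proof}

\section{A family of saddle points}
\label{saddles}

For $q\in[0,q_*)$, let $E_q:=E_{K,M}$ and $\Delta_q:=\Delta_{K,M}$ have the
gains (\ref{gains}). By (\ref{Pi}), they are real analytic in $q$, and $E_0$ is
the Kalman filter. Define
\begin{equation}\label{galpha}
    g(q):=\det(I_r-qN)^{1/m},\qquad
    \Sigma_q:=(I_m-q\Delta_q^*\Delta_q)^{-1},\qquad
    \alpha(q):=\overline{A}(\Sigma_q).
\end{equation}
The next lemma shows, in particular, that $\Sigma_q$ is well defined.

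\begin{lemma}\label{path}
If (\ref{ric})--(\ref{HNR}) has an admissible solution for some $q\>0$, then
$q\|\Delta_{K,M}\|_\infty^2<1$, and hence $q<q_*$. For every $q\in[0,q_*)$, the
pair $(E_q,\Sigma_q)$ satisfies the conditions of Lemma~\ref{saddle} with
$a=\alpha(q)$. If $0<q<q_*$ and $a\>0$, then
\begin{equation}\label{Jbound}
    J(a)^2\<\sn\Delta_q\sn_a^2\<\frac{1-\re^{-2a/m}g(q)}{q},
\end{equation}
with equalities for $a=\alpha(q)$.
\end{lemma}

\begin{proof}
Write $\Delta:=\Delta_{K,M}$ and $\cX:=z(I-zA_K)^{-1}$. On the circle,
$$
    \cX(\Pi-A_K\Pi A_K^{\rT})\cX^*=\Pi+\cX A_K\Pi+\Pi A_K^{\rT}\cX^*.
$$
Use this identity and (\ref{ric}) to eliminate $\cX B_KB_K^{\rT}\cX^*$ from
$\Delta\Delta^*$ and $F_K\Delta^*$. In view of (\ref{cross}), the result is
\begin{align*}
    \Delta\Delta^*&=N+\Phi_M\cX H+H^{\rT}\cX^*\Phi_M^{\rT}
    -q\Phi_M\cX HRH^{\rT}\cX^*\Phi_M^{\rT},\\
    F_K\Delta^*&=C\cX H-qC\cX HRH^{\rT}\cX^*\Phi_M^{\rT}.
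\end{align*}
In terms of $U:=I-q\Phi_M\cX HR$, this reads
\begin{equation}\label{factor}
    I-q\Delta\Delta^*=UR^{-1}U^*,\qquad F_K\Delta^*=C\cX HU^*.
\end{equation}
The system $U^{-1}$ has the stable state matrix $A_\Pi$. Hence
$q\|\Delta\|_\infty^2<1$, and $q<q_*$ by (\ref{lower}). Also,
$$
    F_K\Sigma_q\Delta^*=F_K\Delta^*(I-q\Delta\Delta^*)^{-1}=C\cX HRU^{-1}
$$
belongs to $H_\infty$ and vanishes at $z=0$. Together with (\ref{F1FK}), this
proves (\ref{orth}).

Since $U(0)=I$, the first equality in (\ref{factor}) yields
\begin{equation}\label{entropy}
    \la\ln\det(I-q\Delta_q^*\Delta_q)\ra=-\ln\det R=m\ln g(q).
\end{equation}
Lemma~\ref{bound} now gives (\ref{Jbound}). From (\ref{aniso}),
(\ref{entropy}) and the definition of $\Sigma_q$,
\begin{equation}\label{traces}
    \re^{2\alpha(q)/m}=\frac{g(q)}{m}\la\Tr\Sigma_q\ra,\qquad
    \la\Tr\Sigma_q\ra=m+q\la\Tr(\Delta_q\Sigma_q\Delta_q^*)\ra.
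\end{equation}
For $q>0$ and $a=\alpha(q)$, the right-hand side of (\ref{Jbound}) is therefore
$\la\Tr(\Delta_q\Sigma_q\Delta_q^*)\ra/\la\Tr\Sigma_q\ra$. Thus $\Sigma_q$
attains $\sn\Delta_q\sn_a$. The same holds for $q=0$, where $\Sigma_0=I$ and
$\alpha(0)=0$. Lemma~\ref{saddle} gives the remaining equality.
\end{proof}

Letting $q\uparrow q_*$ in Lemma~\ref{path} and using (\ref{lower}), we obtain
$J(a)\<\gamma=\inf_{E\in\E}\|\Delta(E)\|_\infty$. We call the system
\emph{degenerate} if $\Delta_0^*\Delta_0$ is a constant scalar matrix on the
circle.

\begin{lemma}\label{mono}
The function $g$ is concave on $[0,q_*)$, and
\begin{equation}\label{tangent}
    \re^{2\alpha(q)/m}=g(q)-qg'(q).
\end{equation}
If the system is degenerate, then $E_q=E_0$ and $\alpha(q)=0$ for all $q$.
Otherwise, $\sqrt{\alpha(q)}$ and $J(\alpha(q))^2$ are real analytic functions
with positive derivatives on $[0,q_*)$.
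\end{lemma}

\begin{proof}
We omit the subscript $q$ and put $\phi:=-m\ln g=\la\ln\det\Sigma\ra$ and
$$
    \cD:=(\Sigma^{-1})'=-\Delta^*\Delta-q(\Delta^*\Delta)',
$$
where primes are derivatives in $q$. Both $\Delta'$ and $\Delta''$ have the
form $EF_1$ with $E\in\E$. Hence (\ref{orth}) gives
$$
    \la\Tr(\Sigma(\Delta^*\Delta)')\ra=0,\qquad
    \la\Tr(\Sigma(\Delta^*\Delta)'')\ra=2\la\Tr(\Delta'\Sigma(\Delta')^*)\ra.
$$
It follows that
$$
    \phi'=-\la\Tr(\Sigma\cD)\ra=\la\Tr(\Delta\Sigma\Delta^*)\ra,\qquad
    \phi''=\la\Tr((\Sigma\cD)^2)\ra+2q\la\Tr(\Delta'\Sigma(\Delta')^*)\ra.
$$
The first formula and (\ref{traces}) imply (\ref{tangent}) and
$J(\alpha(q))^2=\phi'/(m+q\phi')$. The Cauchy--Schwarz inequality, applied to
$\Sigma^{1/2}\cD\Sigma^{1/2}$ and $I_m$, shows that
$\psi:=m\phi''-(\phi')^2\>0$. Direct differentiation gives
$$
    g''=-\frac{g\psi}{m^2},\qquad
    \alpha'=\frac{q\psi}{2(m+q\phi')},\qquad
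    \big(J(\alpha(q))^2\big)'=\frac{\psi}{(m+q\phi')^2}.
$$
In particular, $g$ is concave.

Suppose that $\psi(q)=0$ for some $q$. Then $q\Delta'=0$, and
$\Sigma^{1/2}\cD\Sigma^{1/2}=-\Delta^*\Delta(I-q\Delta^*\Delta)^{-1}$ is a
constant scalar matrix. So are $\Delta^*\Delta$ and $\Sigma$. By (\ref{pyth}),
$E_q$ is then the unique minimizer of $\|\Delta(E)\|_2$. Thus $E_q=E_0$, and
the system is degenerate. For a nondegenerate system we therefore have $\psi>0$
on $[0,q_*)$. Since also $\alpha(0)=\alpha'(0)=0<\alpha''(0)$, the last
assertion follows.

For a degenerate system, $\sn\Delta_0\sn_a=J(0)\<J(a)$, so $E_0$ is optimal at
every level. Uniqueness in Lemma~\ref{saddle} gives $E_q=E_0$. Hence $\Sigma_q$
is a constant scalar matrix, and $\alpha(q)=0$.
\end{proof}

We can now define the \emph{saturation threshold}
\begin{equation}\label{astar}
    a_*:=\lim_{q\uparrow q_*}\alpha(q)\in[0,+\infty].
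\end{equation}
It vanishes exactly for degenerate systems. For $0\<a<a_*$, the equation
$\alpha(q)=a$ has a unique root $q(a)$. Also, $J$ is strictly increasing on
$[0,a_*)$, so that
\begin{equation}\label{strict}
    J(a)<\gamma,\qquad 0\<a<a_*.
\end{equation}

\section{Decoupling of the Riccati equations}
\label{decoupling}

Let $\Theta=(\Theta_{jk})_{j,k=1,2}$ be a real block matrix with
$\Theta_{11}\in\R^{n\x n}$. We say that $Q\succeq0$ is \emph{stabilizing for}
$\Theta$ if there are $S\succ0$ and $L$ such that
\begin{equation}\label{BRL}
    \diag(Q,I)-\Theta^{\rT}\Lambda\Theta
    =[-L\ \ I]^{\rT}S^{-1}[-L\ \ I],\qquad \Lambda:=\diag(Q,I),
\end{equation}
and $\Theta_{11}+\Theta_{12}L$ is stable. Here the identity blocks have the
appropriate orders. The relation (\ref{BRL}) is a DARE, so $Q$, $S$, $L$ are
unique. For positive semi-definite matrices of equal order, we write
$\sX\circ\sY:=(I+\sX\sY)^{-1}\sX$, which is $(\sX^{-1}+\sY)^{-1}$ if
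$\sX\succ0$. This matrix is positive semi-definite, and
\begin{equation}\label{rules}
    (\sX\circ\sY_1)\circ\sY_2=\sX\circ(\sY_1+\sY_2),\qquad
    \sV(\sX\circ(\sV^{\rT}\sY\sV))\sV^{\rT}=(\sV\sX\sV^{\rT})\circ\sY
\end{equation}
for any matrix $\sV$ of suitable size. The following lemma is a form of the
usual coupling transformation of $H_\infty$ theory (compare \cite{HSK,MG}). It
does not require minimality or invertibility of the matrices involved.

\begin{lemma}\label{dual}
Let $Q$ be stabilizing for $\Theta$, and let $P$ solve the Lyapunov equation
$$
    P=\cL(P):=(\Theta_{11}+\Theta_{12}L)P(\Theta_{11}+\Theta_{12}L)^{\rT}
    +\Theta_{12}S\Theta_{12}^{\rT}.
$$
Then $P\circ Q$ is stabilizing for $\Theta^{\rT}$. The matrix $\Xi$ in
(\ref{eqP}) and $\Omega:=\diag(P\circ Q,I)$ satisfy
\begin{equation}\label{XiOmega}
    \Xi-\Omega=\Xi\Theta^{\rT}\Lambda\Theta\Omega
    =\Omega\Theta^{\rT}\Lambda\Theta\Xi.
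\end{equation}
\end{lemma}

\begin{proof}
At first, let $P\succ0$ be arbitrary. Then
$\Xi^{-1}=\diag(P^{-1},0)+[-L\ \ I]^{\rT}S^{-1}[-L\ \ I]$, and (\ref{BRL})
gives $\Omega=\Xi\circ(\Theta^{\rT}\Lambda\Theta)$. By continuity, this holds
for all $P\succeq0$, and (\ref{XiOmega}) follows.

Put $\sY:=\Theta\Omega\Theta^{\rT}$ and
$\sZ:=(\Theta\Xi\Theta^{\rT})\circ\diag(Q,0)$. The upper left block of
$\Theta\Xi\Theta^{\rT}$ is $\cL(P)$. By (\ref{rules}), $\sZ_{11}=\cL(P)\circ Q$
and $\sY=\sZ\circ\diag(0,I)$. The latter equality means that
$$
    I-\sY_{22}=(I+\sZ_{22})^{-1}\succ0,\quad
    \sY_{12}=\sZ_{12}(I+\sZ_{22})^{-1},\quad
    \sY_{11}=\sZ_{11}-\sZ_{12}(I+\sZ_{22})^{-1}\sZ_{21}.
$$
Let $\cR$ be the Riccati map for $\Theta^{\rT}$, which takes $P\circ Q$ to
$\sY_{11}+\sY_{12}(I-\sY_{22})^{-1}\sY_{21}$. We have shown that
\begin{equation}\label{conj}
    \cR(P\circ Q)=\cL(P)\circ Q\qquad\mbox{for all }P\succeq0.
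\end{equation}
If $P=\cL(P)$, then $P\circ Q$ is a fixed point of $\cR$, that is, it solves the
DARE for $\Theta^{\rT}$.

Now differentiate (\ref{conj}) at this $P$ in positive semi-definite
directions, which span the symmetric matrices. The derivatives of
$P\mapsto P\circ Q$, $\cL$ and $\cR$ have the form
$\sX\mapsto\sV\sX\sV^{\rT}$, where $\sV$ is, respectively,
$$
    (I+PQ)^{-1},\qquad \Theta_{11}+\Theta_{12}L,\qquad
    \Theta_{11}+\sY_{12}(I-\sY_{22})^{-1}\Theta_{21}.
$$
The first derivative is invertible, so the other two are similar. The spectral
radius of $\sX\mapsto\sV\sX\sV^{\rT}$ on symmetric matrices is $\rho(\sV)^2$.
Hence the third matrix is stable. Its transpose is the closed-loop matrix for
$\Theta^{\rT}$.
\end{proof}

\begin{lemma}\label{equiv}
The coupled equations (\ref{eqQ})--(\ref{eqKM}) have a solution with a given
$q\>0$ if and only if $q<q_*$. The solution is unique and has the level
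$\alpha(q)$. Its matrices $T,K,M$ are those in (\ref{gains}), the matrices
$S,L$ are given by (\ref{eqSL}), and
\begin{equation}\label{QP}
    Q=(I+\Upsilon\Pi)^{-1}\Upsilon,\qquad P=\Pi+\Pi\Upsilon\Pi,\qquad
    \Upsilon=A_\Pi^{\rT}\Upsilon A_\Pi+q\Phi_M^{\rT}R\Phi_M,
\end{equation}
where $\Pi$ is the admissible solution of (\ref{ric})--(\ref{HNR}).
\end{lemma}

\begin{proof}
For given $K,M,q$, let
$$
    \Theta:=\begin{bmatrix}A_K&B_K\\ \sqrt q\,\Phi_M&\sqrt q\,\Psi_M
    \end{bmatrix}.
$$
Then (\ref{BRL}) is equivalent to (\ref{eqQ}), (\ref{eqSL}). A matrix
$\Pi\succeq0$ is stabilizing for $\Theta^{\rT}$ if and only if it satisfies
(\ref{ric}), (\ref{HNR}) for these $K,M$, with $qN\prec I$ and $A_\Pi$ stable.

Suppose the coupled equations have a solution. By (\ref{lyapP}) and
Lemma~\ref{dual}, $\Pi:=P\circ Q$ is stabilizing for $\Theta^{\rT}$. The
equations (\ref{eqKM}) give $\Theta\Xi\cC^{\rT}=0$, and (\ref{XiOmega}) then
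gives $\Xi\cC^{\rT}=\Omega\cC^{\rT}$. Thus $T,K,M$ satisfy (\ref{gains}), and
$\Pi$ is the admissible solution of (\ref{ric})--(\ref{HNR}). Hence $q<q_*$ by
Lemma~\ref{path}, and $K,M$ are determined by $q$. They determine $Q,S,L$, and
(\ref{lyapP}) determines $P$. The filter (\ref{G}) satisfies $GG^*=\Sigma_q$, so
the level is $\alpha(q)$.

Conversely, let $q<q_*$ and take $\Pi,K,M$ from Lemma~\ref{single}. Then
$q\|\Delta_{K,M}\|_\infty^2<1$ by Lemma~\ref{path}. Lemma~\ref{dual}, applied
to $\Theta^{\rT}$ and $\Pi$, shows that $Q:=\Upsilon\circ\Pi$ is stabilizing for
$\Theta$. Define $P$ by (\ref{lyapP}). A second application of
Lemma~\ref{dual} shows that $P\circ Q$ is stabilizing for $\Theta^{\rT}$, so
$P\circ Q=\Pi$. By (\ref{cross}), $\Theta\Omega\cC^{\rT}=0$, and
(\ref{XiOmega}) again gives $\Xi\cC^{\rT}=\Omega\cC^{\rT}$. This proves
(\ref{eqKM}), and with it (\ref{eqP}). Finally, $P(I-Q\Pi)=\Pi$ and
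$I-Q\Pi=(I+\Upsilon\Pi)^{-1}$ give the formula for $P$.
\end{proof}

\section{Limit at the optimal $H_\infty$ level}
\label{critical}

Put $\eps:=1-q\gamma^2$. Admissibility of a solution of
(\ref{ric})--(\ref{HNR}) is expressed by polynomial equations and
inequalities. Hence $\Pi$, and the matrices obtained from it above, are
semialgebraic functions of $q$. A semialgebraic function of $\eps$ either
vanishes for all small $\eps>0$ or is asymptotic to a nonzero multiple of a
rational power of $\eps$ as $\eps\downarrow0$ (Puiseux expansion; see
\cite{BCR}). In particular, if it is bounded, it has a limit. Since $g$ is
positive and concave, with $g\<g(0)=1$, we have $\eps\<g\<1$. Therefore,
\begin{equation}\label{puiseux}
    g(q)^m=\frac{1}{\det R}\sim c\,\eps^{\nu}\qquad\mbox{as }q\uparrow q_*
\end{equation}
for some $c>0$ and a rational number $\nu\in[0,m]$.

\begin{lemma}\label{exponent}
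If $\nu=m$, then $a_*=\frac12\ln c$. If $\nu<m$, then $a_*=+\infty$.
\end{lemma}

\begin{proof}
Let $\nu>0$. Then $g(q)\to0$, and concavity implies that $-qg'(q)$ and
$g(q)/\eps$ have the same limit in $(0,+\infty]$. By (\ref{tangent}),
$\re^{2a_*/m}=\lim g(q)/\eps$, which proves both assertions in this case.

Now let $\nu=0$. Since $R\succeq I$, the matrix $R$ is bounded in $q$. By
(\ref{resolvent}) and (\ref{tangent}), $R$ and $\alpha$ do not depend on the
realization (\ref{sys}), so we may take it to be minimal. The gramian of
$\sqrt q\,z_0$ on $\cN_2$ is $R-I$. Hence $q|z_0|^2\<b[w]_q$ for all $w\in\cN$,
with a constant $b$ independent of $q$. By (\ref{shift}),
$$
    [w^-]_q+|w_0|^2\<(1+b)[w]_q.
$$
Iterating, we bound $|w_k|^2$ and $|z_k|^2$ for $-n<k\<0$ by a constant
multiple of $[w]_q$, uniformly in $q\in[q_*/2,q_*)$. By observability, $x_1$ is
a fixed linear function of these $w_k$, $z_k$ and of $y_k=0$. Thus $|x_1|^2$
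has a bound of the same kind, which means that $\Pi$ is bounded.

By (\ref{Pi}), $\Pi$ is nondecreasing in $q$, and so is $T\succ0$. Hence
$\Pi,K,M$ converge as $q\uparrow q_*$. Their limits satisfy $\rho(A_K)\<1$ and
$\Pi\succeq A_K\Pi A_K^{\rT}+B_KB_K^{\rT}$. Suppose that
$\eta^{\rT}A_K=\lambda\eta^{\rT}$ in the limit, with $\eta\ne0$ and
$|\lambda|=1$. Then $\eta^{\rT}B_K=0$, so that
$$
    \eta^{\rT}KF_1(1/\lambda)
    =\eta^{\rT}B+\eta^{\rT}(A-\lambda I)(\lambda I-A)^{-1}B=0.
$$
Regularity gives $\eta^{\rT}K=0$, which contradicts $\rho(A)<1$. The limit of
$A_K$ is therefore stable, and $\Delta_q$ converges uniformly on the circle to
a stable rational $\Delta$ with $\|\Delta\|_\infty=\gamma$. The least
eigenvalue of $I-q_*\Delta^*\Delta$ is a nonnegative Lipschitz function on the
circle and has a zero, so its reciprocal is not integrable. By Fatou's lemma,
$\la\Tr\Sigma_q\ra\to+\infty$. Since $g(q)\to c^{1/m}>0$, it follows from
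(\ref{traces}) that $\alpha(q)\to+\infty$.
\end{proof}

\begin{lemma}\label{limit}
As $q\uparrow q_*$, the estimators $E_q$ converge in $H_2$ to an estimator
$E_\infty\in\E$ of order at most $n$, whose error operator $\Delta_\infty$
satisfies $\|\Delta_\infty\|_\infty=\gamma$. If $a_*<+\infty$, then
$\Delta_\infty^*\Delta_\infty=\gamma^2I_m$, and there is a shaping filter
$G_\infty$ of order at most $n$ and of mean anisotropy $a_*$ such that
$(E_\infty,G_\infty G_\infty^*)$ satisfies the conditions of
Lemma~\ref{saddle} for every $a\>a_*$.
\end{lemma}

\begin{proof}
By (\ref{reg}) and $q\|\Delta_q\|_\infty^2<1$, the norms $\|E_q\|_\infty$ stay
bounded as $q\uparrow q_*$. The Taylor coefficients of $E_q$ are bounded
semialgebraic functions of $q$, so they converge to those of some
$E_\infty\in H_\infty^{r\x p}$. The bound $n$ on the rank of the Hankel matrix
passes to the limit, as does the bound on $\|\Delta_q\|_\infty$. Thus
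$E_\infty$ has order at most $n$, and $\|\Delta_\infty\|_\infty=\gamma$ by
(\ref{lower}). The polynomials $d_q:=\det(I-zA_K)$ and $d_qE_q$ have degrees at
most $n$ and bounded coefficients, and $d_q(0)=1$. Every sequence
$q\uparrow q_*$ therefore has a subsequence along which $E_q\to E_\infty$ at
all but finitely many points of the circle. Dominated convergence gives the
convergence in $H_2$.

Let $a_*<+\infty$. Then $g(q)\to0$ by Lemma~\ref{exponent}, and the equality in
(\ref{Jbound}) gives $J(\alpha(q))\to\gamma$. Hence
$J(a_*)=\sn\Delta_\infty\sn_{a_*}=\gamma$, and Lemma~\ref{bound} shows that
$\Delta_\infty^*\Delta_\infty=\gamma^2I$. Every spectral density thus attains
the anisotropic norm of $\Delta_\infty$, and it remains to satisfy
(\ref{orth}).

Let $G_q$ be the filter (\ref{G}) for the solution in Lemma~\ref{equiv}, scaled
so that $\|G_q\|_2^2=m$. It is invertible in $H_\infty$, whence
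$|\det G_q(0)|=\re^{-\alpha(q)}$. As above, its Taylor coefficients converge.
Thus $G_q$ converges weakly in $H_2$ to a filter $G_\infty$ of order at most
$n$, and Jensen's inequality gives
\begin{equation}\label{jensen}
    \la\ln|\det G_\infty|\ra\>\ln|\det G_\infty(0)|=-a_*.
\end{equation}
Along a sequence $q\uparrow q_*$, the matrix measures
$G_qG_q^*\,\rd\omega/2\pi$ converge weakly to a measure $\mu$ of total trace
$m$. For every matrix polynomial $E$, the function $\Delta_\infty-EF_1$ is
continuous on the circle. By the saddle-point property of $(E_q,\Sigma_q)$,
$$
    \int\Tr\big((\Delta_\infty-EF_1)\,\rd\mu\,(\Delta_\infty-EF_1)^*\big)
    \>\lim_{q\uparrow q_*}mJ(\alpha(q))^2=m\gamma^2,
$$
with equality at $E=0$. The first variation at $E=0$ vanishes, that is,
$\int z^kF_1\,\rd\mu\,\Delta_\infty^*=0$ for all $k\>0$. By the theorem of F.
and M. Riesz \cite{Rudin}, a measure on the circle with this property is
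absolutely continuous. Hence
$$
    F_1\,\rd\mu\,\Delta_\infty^*=F_1\Sigma\Delta_\infty^*\,\rd\omega/2\pi,
$$
where $\Sigma$ is the density of the absolutely continuous part of $\mu$. The
function $F_1\Sigma\Delta_\infty^*$ belongs to the Hardy space $H_1$ and
vanishes at $z=0$, which is (\ref{orth}) for $(E_\infty,\Sigma)$.

For a continuous row function $f$, weak convergence in $H_2$ gives
$\la|fG_\infty|^2\ra\<\int f\,\rd\mu\,f^*$. Therefore,
$\Sigma\succeq G_\infty G_\infty^*$ almost everywhere. Since
$\la\Tr\Sigma\ra\<m$, we obtain from (\ref{jensen}) that
\begin{equation}\label{chain}
    \overline{A}(\Sigma)\<-\tfrac12\la\ln\det\Sigma\ra
    \<-\la\ln|\det G_\infty|\ra\<a_*.
\end{equation}
Lemma~\ref{saddle} now gives $J(\overline{A}(\Sigma))=\gamma$, so
$\overline{A}(\Sigma)\>a_*$ by (\ref{strict}). All the inequalities in
(\ref{chain}) are thus equalities, and $\Sigma=G_\infty G_\infty^*$.
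\end{proof}

The exponent $\nu$ is related to the invisible disturbances of largest gain.
Let
\begin{equation}\label{kappa}
    \kappa:=\dim\{z_0:\ w\in\cN,\ \|\Gamma w\|=\gamma\|w\|\}.
\end{equation}
Also, let $F_1^\dagger:=F_1^*(F_1F_1^*)^{-1}$, and let $\gamma_s$ be the maximum
over the circle of the norm of $F_2(I-F_1^\dagger F_1)$. This is the best level
available to noncausal estimators, and $\gamma_s=0$ if $m=p$.

\begin{lemma}\label{atom}
The inequality $\kappa\<\nu$ always holds. If $\gamma^2$ is an isolated point
of the spectrum of $\Gamma\Gamma^*$, then $\nu=\kappa\>1$. This is the case
whenever $\gamma>\gamma_s$.
\end{lemma}

\begin{proof}
Let $R_*$ be the block $(\cdot)_{00}$ of the orthogonal projection onto
$\ker(\gamma^2I-\Gamma\Gamma^*)$. Its rank is $\kappa$. By (\ref{resolvent})
and the spectral theorem, $R\succeq R_*/\eps$ and $R\succeq I$, whence
$\nu\>\kappa$. If $\gamma^2$ is isolated, then $R-R_*/\eps$ is bounded. Exactly
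$\kappa$ eigenvalues of $R$ are then of order $1/\eps$ and the others are
bounded, so that $\nu=\kappa$.

In this case $\gamma^2$ is an eigenvalue, so $[w]_{q_*}=0$ for some $w\in\cN$
with $\Gamma w\ne0$. If $z_0=0$, then $[w^-]_{q_*}=0$ by (\ref{shift}). After
finitely many shifts we reach $z_0\ne0$, and hence $\kappa\>1$.

Finally, if $w\in\cN$ is extended by zero, then $F_1w$ is a linear function of
$x_1$. The decomposition $F_2=F_2F_1^\dagger F_1+F_2(I-F_1^\dagger F_1)$ thus
represents $\Gamma$ as the sum of a finite rank operator and an operator of
norm at most $\gamma_s$. The essential spectrum of $\Gamma\Gamma^*$ is
therefore contained in $[0,\gamma_s^2]$.
\end{proof}

\section{The $a$-anisotropic optimal estimator at every level}
\label{final}

We can now state the main results. The first one replaces the sufficient
condition of \cite{V} by a description of all solutions, both of the filtering
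problem and of the coupled equations.

\begin{theorem}\label{main}
Suppose the system (\ref{sys}) is stable and regular, and $\gamma>0$. Let $a_*$
be defined by (\ref{astar}).
\begin{enumerate}
\item[(a)] For every $a\>0$, the problem (\ref{opt}) has exactly one solution.
This estimator has order at most $n$ and forms a saddle point with a shaping
filter of order at most $n$. With $N$ taken from the admissible solution of
(\ref{ric})--(\ref{HNR}), the optimal cost is given by
\begin{equation}\label{value}
    J(a)^2=\inf_{0<q<q_*}\frac{1-(\re^{-2a}\det(I_r-qN))^{1/m}}{q}.
\end{equation}
\item[(b)] The coupled equations (\ref{eqQ})--(\ref{eqKM}) have a solution of a
given level $a>0$ if and only if $a<a_*$. The solution, including $q=q(a)$, is
then unique and is given by (\ref{ric})--(\ref{HNR}), (\ref{QP}) and
(\ref{eqSL}). It extends to a real analytic function of $\sqrt a$ for
$0\<a<a_*$. In this range, the optimal estimator is $E_{q(a)}$, and
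$J(a)<\gamma$.
\item[(c)] If $a\>a_*$, then the optimal estimator is
$E_\infty=\lim_{q\uparrow q_*}E_q$ (the limit is in $H_2$), and $J(a)=\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Lemmas~\ref{path}, \ref{mono} and \ref{equiv} and from
(\ref{strict}). Part (c) follows from Lemmas~\ref{saddle} and \ref{limit}.
The same lemmas give the uniqueness, the saddle points and their orders in
(a). By (\ref{Jbound}), the expression under the infimum in (\ref{value}) is at
least $J(a)^2$. For $0<a<a_*$, it equals $J(a)^2$ at $q=q(a)$. For $a=0$, it
tends to $-g'(0)=J(0)^2$ as $q\downarrow0$. For $a\>a_*$, it tends to
$\gamma^2$ as $q\uparrow q_*$, because then $g(q)\to0$.
\end{proof}

The second result says when saturation occurs and describes the cost when it
does not.

\begin{theorem}\label{dichotomy}
Under the assumptions of Theorem~\ref{main}, let $c$, $\nu$ and $\kappa$ be
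defined by (\ref{puiseux}) and (\ref{kappa}). The following are equivalent:
\begin{enumerate}
\item[(i)] $a_*<+\infty$;
\item[(ii)] every $E\in\E$ with $\|\Delta(E)\|_\infty=\gamma$ satisfies
$\Delta(E)^*\Delta(E)=\gamma^2I_m$ almost everywhere on the circle;
\item[(iii)] $\kappa=m$;
\item[(iv)] $\nu=m$.
\end{enumerate}
If they hold, then $a_*=\frac12\ln c$, and $E_\infty$ is the only
$H_\infty$-optimal estimator. They always hold if $m=1$ and never hold if
$r<m$. If they fail, then, with the convention $0^0=1$,
\begin{equation}\label{rate}
    1-\frac{J(a)^2}{\gamma^2}\sim
    \Big(1-\frac\nu m\Big)\Big(\frac\nu m\Big)^{\frac{\nu}{m-\nu}}
    \big(c\,\re^{-2a}\big)^{\frac{1}{m-\nu}}\qquad\mbox{as }a\to+\infty.
\end{equation}
The exponent $\nu$ is rational, and $\nu=\kappa\>1$ if $\gamma>\gamma_s$.
\end{theorem}

\begin{proof}
Assume (i). Any $H_\infty$-optimal estimator $E$ satisfies
$\sn\Delta(E)\sn_{a_*}\<\gamma=J(a_*)$. Hence $E=E_\infty$ by
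Theorem~\ref{main}, and (ii) follows from Lemma~\ref{limit}.

Assume (ii). Then $\Delta_\infty/\gamma$ is an inner system of finite order.
For $w\in\cN$ extended by zero, $\gamma^2\|w\|^2-\|\Gamma w\|^2$ is the energy
of $\Delta_\infty w$ at times $k\>1$. It depends only on the state of
$\Delta_\infty$ at time $1$. Thus $\gamma^2I-\Gamma^*\Gamma$ has finite rank,
and the spectra of $\Gamma^*\Gamma$ and $\Gamma\Gamma^*$ are finite.
Lemma~\ref{atom} gives $\nu=\kappa$. By (\ref{Pi}), $\Pi$ is a rational
function of $q$, and hence so is $\|\Delta_q\|_2^2$. The latter tends to
$\|\Delta_\infty\|_2^2=m\gamma^2$ by Lemma~\ref{limit}, so it differs from
$m\gamma^2$ by $O(\eps)$. From (\ref{entropy}) and the inequality of arithmetic
and geometric means,
$$
    g(q)\<1-\frac qm\|\Delta_q\|_2^2=O(\eps).
$$
Therefore, $\kappa=\nu=m$, which is (iii).

Next, (iii) implies (iv) because $\kappa\<\nu\<m$. By Lemma~\ref{exponent},
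(iv) implies (i) and the formula for $a_*$. If $m=1$, then $p=1$ and
$\gamma_s=0$, so $\nu=1$ by Lemma~\ref{atom}. If $r<m$, then $\kappa\<r<m$. The
last sentence of the theorem is contained in (\ref{puiseux}) and
Lemma~\ref{atom}.

It remains to prove (\ref{rate}). Let $\theta:=\nu/m<1$. By (\ref{value}),
$$
    1-\frac{J(a)^2}{\gamma^2}
    =\max_{0<\eps<1}\frac{\re^{-2a/m}g(q)-\eps}{1-\eps},\qquad a>0,
$$
and the maximizer $1-q(a)\gamma^2$ tends to zero as $a\to+\infty$. For $b>0$,
put
$$
    h(b):=\sup_{\eps>0}(b\eps^\theta-\eps)
    =(1-\theta)\theta^{\theta/(1-\theta)}b^{1/(1-\theta)}.
$$
For any fixed $\eps_0>0$ and all small $b$, this supremum can be restricted to
$\eps\<\eps_0$. Given $\delta\in(0,1)$, choose $\eps_0\<\delta$ so that
$g(q)/(c^{1/m}\eps^\theta)\in[1-\delta,1+\delta]$ for $\eps\<\eps_0$. With
$b:=(c\,\re^{-2a})^{1/m}$, we then have, for all large $a$,
$$
    h((1-\delta)b)\<1-\frac{J(a)^2}{\gamma^2}
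    \<\frac{h((1+\delta)b)}{1-\delta}.
$$
Since $\delta$ is arbitrary, (\ref{rate}) follows.
\end{proof}

The rank condition (\ref{reg}) can be dropped if one works with error
operators, at the price of allowing estimators with poles on the unit circle.

\begin{corollary}\label{general}
Let $A$ be stable and $F_1\ne0$, and suppose that (\ref{reg}) fails. Then the
coupled equations have no solution. Nevertheless, for every $a\>0$, the infimum
(\ref{opt}) is attained by a rational estimator in $\E$, and the optimal error
operator is unique. This operator and $J(a)$ are those of a regular system
which does not depend on $a$.
\end{corollary}

\begin{proof}
The first assertion is Lemma~\ref{necessary}. The outer-inner factorization of
rational matrices \cite{Oara} gives $F_1=F_oF_i$ with stable rational factors,
where $F_iF_i^*=I$ on the circle and $F_o$ has full column rank in the open
disc. Then $F_o$ has a rational left inverse which is analytic in the open
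disc. Hence $E\mapsto EF_o$ maps $\E$ onto the set of admissible estimators for
the regular system $(F_i,F_2)$ and preserves the error operators, and rational
estimators have rational preimages. Now apply Theorem~\ref{main} to
$(F_i,F_2)$. If $\gamma=0$ for this system, its Kalman filter has zero error
and is optimal at every level.
\end{proof}

Theorem~\ref{main} also gives a globally convergent way to compute the
estimator. Fix $a>0$, and accept a trial value $q\>0$ if
(\ref{ric})--(\ref{HNR}) has an admissible solution and the level
(\ref{level}), computed from (\ref{QP}), is less than $a$. The accepted values
form the interval $[0,q(a))$ if $a<a_*$ and the interval $[0,q_*)$ otherwise.
Since $q_*\<m/\|\Delta_0\|_2^2$, bisection on $[0,m/\|\Delta_0\|_2^2]$ produces
accepted values $q$ whose estimators $E_q$ converge in $H_2$ to the optimal
one. Neither $\gamma$ nor $a_*$ has to be known in advance.

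\paragraph{Example 1: input estimation.}
Let $z_k=w_k$ in a stable regular system with $\cN\ne\{0\}$. Then
$\Gamma\Gamma^*$ is the orthogonal projection onto $\cN$, so $\gamma=1$. By
(\ref{resolvent}), $R=I+\frac{q}{1-q}N_0$, where $N_0$ is the value of $N$ at
$q=0$. This is the error covariance matrix of the Kalman filter under standard
white noise. Theorem~\ref{dichotomy} gives
$$
    a_*=-\tfrac12\ln\det N_0,
$$
with $a_*=+\infty$ if $N_0$ is singular. Thus the threshold is the mutual
information between $w_0$ and $(y_k)_{k\<0}$ under white noise. The zero
estimator is $H_\infty$-optimal here, so for $a\>a_*$ the only optimal strategy
is to ignore the observations. For instance, let $m=1$ and
$y_k=w_{k-1}-\beta w_k$ with $0<\beta<1$. This system satisfies all the
assumptions of \cite{V}. The space $\cN$ is spanned by $(\beta^{-k})_{k\<0}$,
so $N_0=1-\beta^2$ and $g(q)=(1-q)/(1-q\beta^2)$. From (\ref{value}),
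$$
    J(a)=\begin{cases}
    \re^{-a}\sqrt{1-\beta^2}+\beta\sqrt{1-\re^{-2a}},&a<a_*,\\
    1,&a\>a_*,
    \end{cases}
    \qquad a_*=-\tfrac12\ln(1-\beta^2).
$$
The range of levels at which the coupled equations are solvable shrinks to zero
as $\beta\to0$.

\paragraph{Example 2: a fractional exponent.}
Let $m=2$, $p=r=1$, and
$$
    y_k=w^{(1)}_{k-1}-\tfrac12w^{(1)}_k,\qquad
    z_k=\tfrac12w^{(1)}_k+w^{(2)}_k+w^{(2)}_{k-1}.
$$
A disturbance is invisible exactly when $w^{(1)}$ is a multiple of the unit
vector $u:=\frac{\sqrt3}{2}(2^k)_{k\<0}$. Put $s:=2+t+1/t$ with $0<t<1$. Then
$sI-\Gamma\Gamma^*=\cT-\frac14uu^*$, where $\cT$ is the Toeplitz operator with
the symbol $s-|1+z|^2=|1-tz|^2/t$. After time reversal, $u$ and the unit vector
$e$ at time $0$ are the normalized reproducing kernels of $H_2$ at $\frac12$
and $0$. The factorization of the symbol therefore gives
$$
    e^*\cT^{-1}e=t,\qquad e^*\cT^{-1}u=\frac{\sqrt3\,t}{2-t},\qquad
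    u^*\cT^{-1}u=\frac{4t}{(2-t)^2}<4.
$$
Hence $sI\succ\Gamma\Gamma^*$ for all $s>4$. Since $\max|1+z|=2$ on the circle,
$\gamma=2$. For $q=1/s$ we have $\eps=(1-t)^2/(1+t)^2$, and
(\ref{resolvent}) and the Sherman--Morrison formula give
$$
    R=s\Big(t+\frac{3t^2}{4(1-t)(4-t)}\Big)\sim\frac{1}{2\sqrt\eps}.
$$
Thus $c=2$ and $\nu=\frac12$. The coupled equations are solvable at every
level, and (\ref{rate}) becomes $4-J(a)^2\sim3\re^{-4a/3}$.

\end{document}
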